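# The Cost of Masquerading against Incremental Local Outlier Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*. An outlier detector that learns from a stream can be manipulated by whoever supplies the stream. One reported advantage of the incremental LOF (Local Outlier Factor) algorithm is that it exposes masquerading, in which a dense cluster is planted inside the normal data. This paper asks how many records a masquerader needs if no LOF value, of a new or an old record, may ever exceed a threshold τ. We consider insertions into homogeneous Euclidean data of fixed dimension *D*, with a large number *k* of neighbors. For τ bounded away from 1, raising the local reachability density by a factor *R*, 2 ≤ *R* ≤ *k*, takes $\Theta(k(1+\log R/\log\tau))$ records. For fixed $\tau>3^{1/D}$, the cost stops growing at *R* = *k*: $O(k\log k)$ records open a blind spot that holds an arbitrarily dense cluster without changing any other score. For *D* ≥ 3, fixed *R* ≥ 2 and τ = 1+ε, with ε small and *k* at least a suitable power of 1/ε, the cost is $\Theta(k\varepsilon^{-2/D})$. The lower bounds hold even if only the final data set is inspected. In these regimes, inspection after every insertion therefore raises the attacker's cost by at most a constant factor.**

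## I. INTRODUCTION

In intrusion and fraud detection, unusual records are produced by people who do not want to be found. A record far from the normal data is easy to notice, so such a person may prefer to stay inside the normal region and repeat nearly the same action many times. Each record then looks ordinary, and only their concentration is abnormal.

Pokrajac, Lazarevic and Latecki [1] call this behavior *masquerading* and use it to motivate their incremental version of the LOF algorithm [2]. Their algorithm keeps the scores of all stored records current. When a dense cluster forms, the old records at its border acquire much denser neighbors, and their scores rise. The attack is thus reported by records that the attacker does not control.

The masquerader in [1] makes no attempt to prevent this. An informed one could surround the cluster with decoys, so that no record ever has much denser neighbors. The decoys are scored too, however, and so is every intermediate state of the data set. Can the cluster be built without a single alarm, and how many records does it take?

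In this paper, the question is answered up to constant factors for insertions into homogeneous data, with fixed dimension $D$ and large $k$. Let $R\ge2$ be the required increase in local reachability density and $\tau$ the alarm threshold.

| Regime | Records necessary and sufficient |
|---|---|
| $\tau\ge\tau_0>1$ and $R\le k$ | $\Theta(k(1+\log R/\log\tau))$ |
| $\tau\ge\tau_0>3^{1/D}$ and $R\ge k$ | $\Theta(k(1+\log k/\log\tau))$ |
| $D\ge3$, $R$ fixed, $\tau=1+\varepsilon$, $\varepsilon$ small, $k\ge\mathrm{poly}(1/\varepsilon)$ | $\Theta(k\varepsilon^{-2/D})$ |

The second row shows that, beyond a certain point, a denser cluster is no harder to hide. The third gives the exact rate at which lowering the threshold helps the defender. In every row, the attack survives inspection after each insertion, while the lower bound needs only one inspection at the end.

## II. BACKGROUND

Related work falls into three groups: (1) gradual poisoning of online detectors; (2) attacks on neighbor-based methods; and (3) analysis of neighborhood averages.

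In the first group, Nelson and Joseph [3] and Kloft and Laskov [4] bound the number of accepted points needed to move a centroid detector. With unlimited memory, $i$ points added to $n$ move the centroid by at most $\ln(1+i/n)$ acceptance radii. Rubinstein et al. [5] poison a PCA detector slowly, and our attacks share this "boiling frog" idea.

In the second group, Bhargava [6] estimates how many fake points make a chosen anomaly look normal, and Koh et al. [7] evade nearest-neighbor sanitization by placing poisoned points close together. These are the closest attacks known to us. Their aim is to get chosen points accepted, whereas here all scores must stay low at all times. We know of no earlier bounds for that problem.

In the third group, Breunig et al. [2] bound LOF by ratios of nearby reachability distances, as in (2) below. Ting et al. [8] identify the diffusion limit of neighborhood averaging for samples from a smooth density. Such limits do not give our lower bounds, because an attacker's records need not resemble a smooth density.

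For a locally finite data set $X\subset\mathbf R^D$, LOF is computed in three steps.

1. Find the set $N(x)$ of the $k$ nearest other records to $x$, breaking ties lexicographically, and the ***k*-distance** $r(x)=\max_{y\in N(x)}|x-y|$. We write $Pg(x)=\frac1k\sum_{y\in N(x)}g(y)$, and call a move from a record to one of its neighbors a *step*.
2. Compute $A(x)=\frac1k\sum_{y\in N(x)}\max(|x-y|,r(y))$. The **local reachability density** is $lrd(x)=1/A(x)$.
3. Compute the **score** $LOF(x)=A(x)\cdot P(1/A)(x)$.

Balls $B(x,s)$ are closed. Since $r(x)$ is the least radius for which $B(x,r(x))$ holds $k+1$ records, $r$ is 1-Lipschitz. It follows that

$$r(x)/2\le A(x)\le 2r(x),\qquad LOF(x)\le4\max_{y\in N(x)}\frac{r(x)}{r(y)}.\tag{1}$$

Directly from the definition,

$$\min_{N(x)}r\le A(x)\le\max_{N(x)\cup\{x\}}r .\tag{2}$$

Hence $LOF(x)$ is at most the ratio of the largest to the smallest $k$-distance within two steps of $x$.

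Let $\nu$ be volume, normalized by $\nu(B(x,s))=s^D$, and put $\mu_Y(E)=|Y\cap E|/k$. A *test set* is an intersection of at most three balls or half-spaces, open or closed, that has diameter at most 8.

*Definition 1.* Fix $0<\gamma\le1/3$ and put $\eta=k^{-\gamma}$. A set $S$ is *homogeneous* if $|\mu_S(E)-\nu(E)|\le\eta$ for every test set $E$.

Throughout, the normal data form a homogeneous set $S$. It is unbounded, which removes edge effects, and all its $lrd$ and $LOF$ values are $1+O(\eta)$. A suitably scaled cubic lattice is homogeneous for $\gamma<1/D$ and large $k$. So, with high probability, is the periodic extension of $n$ uniform points on a large torus of volume $n/k$, when $k\ge\log^4n$. This follows by applying the uniform convergence bound of [9] in $O(n/k)$ bounded windows.

*Definition 2.* An *attack* is a finite sequence $T$ of distinct new records inserted into $S$. It reaches *contrast* $R$ if some record of $S\cup T$ has $lrd\ge R$.

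Following [1], the defender may use LOF in two ways.

1. **"Periodic" inspection.** Only the final set $S\cup T$ must have all scores at most $\tau$. The least length of such an attack with contrast $R$ is $n_{per}(\tau,R)$.
2. **"Incremental" inspection.** All scores must be at most $\tau$ after every insertion. Such an attack is *$\tau$-silent*, and its least length for contrast $R$ is $n_{inc}(\tau,R)$.

Clearly $n_{per}\le n_{inc}$.

## III. METHODOLOGY

We have two goals: to construct short silent attacks (subsection A), and to show that substantially shorter attacks fail even periodic inspection (subsection B). Constants may depend on $D$, $\gamma$ and $\tau_0$, and in Theorem 3 on $R$. They never depend on $k$, $\tau$, $\varepsilon$ or $S$. The value of $k$ is assumed large in terms of the same parameters.

### A. Silent masquerading attacks

Each attack is described by a growing density, which the following lemma converts into records.

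*Lemma 1.* Let $g_t(x)$, $0\le t\le1$, be measurable in $x$, and continuous and nondecreasing in $t$. Suppose $g_0=0$ and $0<M=\int g_1\,d\nu\le k^{1/4}$. There is an attack of length $\lceil kM\rceil$, contained in $\{g_1>0\}$, such that after each insertion the current set $X$ satisfies

$$\Big|\mu_X(E)-\int_E(1+g_t)\,d\nu\Big|\le2\eta\quad\text{for all test sets }E$$

for some $t$. After the last insertion this holds with $t=1$.

*Proof.* Draw $n=\lceil kM\rceil$ independent pairs (time, position) from the law that gives $[0,t]\times E$ probability $M^{-1}\int_Eg_t\,d\nu$. The sets $[0,t]\times E$ have VC dimension bounded in terms of $D$. By [9], with positive probability all their counts are within $O(\sqrt{n\log(2n)})$ of their expectations. After division by $k$, this error and the rounding of $kM$ total $O(k^{-3/8}\sqrt{\log k})\le\eta$. Almost surely the times are distinct and the positions are distinct and outside $S$. Insert the positions in order of time. □

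**i. Building a dense cluster.** For moderate thresholds, the attacker builds a funnel whose density rises slowly toward the center. For large thresholds, widely separated layers are enough.

*Theorem 1.* If $\tau\ge\tau_0>1$ and $2\le R\le k$, then $n_{inc}(\tau,R)=O(k(1+\log R/\log\tau))$.

*Proof. The funnel.* For a small constant $\alpha>0$ put

$$\rho_t(x)=\min(1,\max(t,\alpha|x|)),$$

and apply Lemma 1 to $\rho_t^{-D}-1$ as $t$ decreases from 1 to $t_*$. Radial integration gives

$$M\le\alpha^{-D}(1+D\log(1/t_*)).\tag{3}$$

The function $\rho_t$ is $\alpha$-Lipschitz, and $\eta\le\alpha$. So after each insertion

$$\mu_X(B(y,s\rho_t(y)))=s^D+O(\alpha)\qquad(0\le s\le4),\tag{4}$$

with a constant depending only on $D$. Thus $r(y)=(1+O(\alpha))\rho_t(y)$ for every record. By (2), the same holds for $A(y)$, and every score is $1+O(\alpha)$. Choose $\alpha$ so that this is at most $\tau_0$, and take $t_*=1/(2R)$. At the end, $B(0,t_*)$ contains records, and they have $lrd\ge R$. The length is $O(k\log R)$, which proves the theorem for $\tau$ below any fixed constant.

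*The layers.* Let $q\ge4$ and $s_j=q^{-j}$. For $j=0,\dots,J$ in turn, raise the added density on the layer $W_j=\{s_j\le|x|\le2s_j\}$ from 0 to $2(4/s_j)^D$. Each layer has mass $O(1)$, so Lemma 1 applies when $J=O(\log k)$.

Suppose that layer $i$ is complete and $|y|\ge s_i$. The ball of radius $s_i/4$ centered at $\frac54s_i\,y/|y|$ lies in $W_i$ and holds more than $k$ records. Consequently

$$r(y)\le|y|-s_i/2,\tag{5}$$

and every neighbor $z$ of $y$ has $|z|\ge s_i/2$.

While layer $j$ is being built, put $\rho(z)=\min(1,\max(s_j,|z|))$. The density on $B(z,\rho(z)/2)$ is $O(\rho(z)^{-D})$, so every record has $r(z)\ge c\rho(z)$. Also, $r\le2$ everywhere. There are two cases for a record $y$.

- Suppose $|y|\ge s_i$ for some $i<j$, and take the least such $i$. Then $r(y)\le qs_i$, and by (5) its neighbors have $r\ge cs_i/2$.
- Otherwise $j=0$ or $|y|<s_{j-1}$. Then $r(y)\le3qs_j$, and its neighbors have $r\ge cs_j$.

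By (1), all scores are at most $C_1q$, where $C_1=C_1(D)$. For $\tau\ge4C_1$ take $q=\tau/C_1$, and let $J$ be least with $s_J\le1/(8R)$. Records of the last layer end with $A\le2r\le8s_J\le1/R$. The length is $O(k(J+1))$, as required. □

**ii. Opening a blind spot.** The descent in Theorem 1 can stop at the scale of the gaps between normal records. A cluster placed in such a gap can be kept out of every neighborhood.

*Theorem 2.* Let $\tau\ge\tau_0>3^{1/D}$. There is a $\tau$-silent attack of length $O(k(1+\log k/\log\tau))$ that leaves an empty ball $Z$ with the following properties, whichever records are then inserted into $Z$:

(a) no score outside $Z$ changes;

(b) while $Z$ holds at most $k+1$ records, their scores are at most $\tau$;

(c) once $Z$ holds at least $k+1$ records, their $lrd$ and $LOF$ values are those they would have as a data set by themselves.

To prove Theorem 2, we first give a geometric criterion.

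*Lemma 2.* Suppose that a ball $Z$ meets none of the balls $B(y,r(y))$, $y\in X$, and that its diameter is less than its distance from $X$. Then (a) and (c) hold. With exactly $k+1$ records in $Z$, their scores are at most $1+1/k$.

*Proof.* Insertions into $Z$ change no old neighborhood, which gives (a). With at least $k+1$ records in $Z$, all their neighbors lie in $Z$, which gives (c). With exactly $k+1$, each $k$-distance is the distance to the farthest of the others. These $k$-distances lie within a factor 2 of each other, and $kA(p)=\sum_{p'\ne p}r(p')$. Hence $A(p)-A(p')\le(\min r)/k\le A(p')/k$ for any two of the records. □

*Proof of Theorem 2.* Let $h=k^{-1/D}/4$. The balls of radius $h$ around the records of $S\cap B(0,2)$ have total volume at most $(2^D+1)/4^D<1$. Some point of $B(0,1)$ is therefore farther than $h$ from $S$. Move the origin to that point.

*Large thresholds.* Build layers until $s_J\le h$, and take $Z=B(0,s_J/4)$. All records have $|y|\ge s_J$, so Lemma 2 applies by (5). While $Z$ holds at most $k$ records, their $k$-distances lie in $[3s_J/4,3s_J]$, and all other $k$-distances are at least $cs_J$. By (1), their scores are bounded by a constant depending only on $D$. This proves the theorem for $\tau$ above a constant $\tau_1(D)$.

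*Thresholds below $\tau_1$.* Build the funnel, but add no density in $B(0,h)$. Since $\nu(B(0,h))\le\eta$, the measure $\mu_X$ agrees on test sets, within $3\eta$, with the density $\rho_t^{-D}\mathbf 1_{|x|>h}$. At least half of any ball centered at a record misses $B(0,h)$. The left side of (4) thus lies between $s^D/2-O(\alpha)$ and $s^D+O(\alpha)$, and

$$(1-C_2\alpha)\rho_t(y)\le r(y)\le(2^{1/D}+C_2\alpha)\rho_t(y),\tag{6}$$

where $C_2=C_2(D)$. All scores are therefore at most $2^{1/D}+O(\alpha)$.

Define $t_*$ by $h=(2^{1/D}+(C_2+1)\alpha)t_*$, and let $Z=B(0,\alpha t_*)$. By (3), the attack has length $O(k\log k)$. At its end, (6) gives $r(y)\le h-\alpha t_*$ if $|y|\le t_*/\alpha$, and $r(y)\le3\alpha|y|$ otherwise. In both cases $r(y)<|y|-\alpha t_*$, so Lemma 2 applies.

Finally, let $p\in Z$ be one of at most $k$ records there. Then $r(p)\ge h-\alpha t_*\ge t_*$. For $s\le4$, the ball $B(p,st_*)$ has mass at least

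$$s^D-(h/t_*)^D-3\eta=s^D-2-O(\alpha).$$

Hence $r(p)\le(3^{1/D}+O(\alpha))t_*$. All records within two steps of $p$ lie in $B(0,t_*/\alpha)$, so (2) and (6) give $LOF(p)\le3^{1/D}+O(\alpha)$. For small $\alpha$ this is at most $\tau_0$. □

**iii. Thresholds close to 1.** At threshold $1+\varepsilon$, the funnel with $\alpha$ of order $\varepsilon$ uses about $k\varepsilon^{-D}$ records. Far fewer are sufficient.

*Theorem 3.* Let $D\ge3$ and fix $R\ge2$. There is a constant $\varepsilon_0>0$ such that $n_{inc}(1+\varepsilon,R)=O(k\varepsilon^{-2/D})$ whenever $k^{-\gamma/2}\le\varepsilon\le\varepsilon_0$.

The guiding picture is that $LOF-1$ acts like a Laplacian of the density. An excess density that decays like the harmonic function $|x|^{2-D}$ raises no alarm. It can be cut off at radius $L\approx\varepsilon^{-1/D}$, where its second derivatives have fallen to $\varepsilon$, and its mass is then about $L^2$.

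The next lemma supplies the precise estimate. It assumes no smoothness, because it is also needed for the lower bound. Put

$$Kg(y)=\int_{B(y,1)}g\,d\nu,\qquad b(y)=\frac1k\sum_{z\in N(y)}(z-y),\qquad\kappa=\frac1{2(D+2)}.$$

The vector $b(y)$ is the drift of a step to a random neighbor. For a quadratic polynomial $Q$, we have $KQ=Q+\kappa\Delta Q$.

*Lemma 3.* Let $x\in X$ and $k^{-1/2}\le\delta\le\delta_0(D)$. Let $\sigma$ be a signed measure on $B(x,4)$ with total variation at most $\delta$. Suppose that $|\mu_X(E)-\nu(E)-\sigma(E)|\le\delta^2$ for all test sets $E\subset B(x,4)$, and put $m(y)=\sigma(B(y,1))$. Then, with constants depending only on $D$:

(a) every $y$ within two steps of $x$ has $b(y)=O(\delta)$ and $\frac1k\sum_{z\in N(y)}(z-y)(z-y)^{\mathsf T}=2\kappa I+O(\delta)$;

(b) $A(y)=1-Km(y)/D+O(\delta^2)$ for $y\in N(x)\cup\{x\}$;

(c) $LOF(x)=1+(K^2m-Km)(x)/D+O(\delta^2)$;

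(d) $|P^2b(x)|\le\frac{2D}k\sum_{y\in N(x)}|A(y)-A(x)|+O(\delta^2)$.

*Proof.* Consider records $y\in B(x,5/2)$. For $s\le3/2$ we have $\mu_X(B(y,s))=s^D+O(\delta)$, so $|r(y)-1|\le C_0\delta<1/4$. In particular, all records within two steps of $x$ lie in $B(x,5/2)$. Define

$$H_y=\{z:\big||z-y|-1\big|\le C_0\delta\},\qquad e(y)=|\sigma|(H_y).$$

Then $\mu_X(H_y)=O(\delta)$, and $N(y)$ differs from $X\cap B(y,1)$ only within $H_y\cup\{y\}$.

*Comparing $P$ with $K$.* Call $g$ a *mixture of weight $w$* if, on $B(x,4)$, it is an integral of indicators of intersections of at most two balls or half-spaces, against a signed measure of total variation $w$. Applying the hypothesis to each such set intersected with $B(y,1)$ gives

$$Pg(y)=Kg(y)+O(\delta w).\tag{7}$$

Each coordinate of $z-y$, as a function of $z$, is a mixture of half-spaces of weight $O(1)$. Applying (7) to these coordinates and their pairwise products proves (a). Also, $\mathbf 1_{H_w}$ is a difference of two ball indicators, and $w\in H_z$ exactly when $z\in H_w$. Therefore

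$$Pe(y)=\int P\mathbf 1_{H_w}(y)\,d|\sigma|(w)=O(\delta^2).\tag{8}$$

*Radii and drifts.* Apart from $y$ and $N(y)$, the ball $B(y,r(y))$ contains records only on its boundary sphere, whose $\mu_X$-mass is at most $e(y)+2\delta^2$. Integrating the functions $1$ and $z-y$ over this ball gives

$$r(y)=1-m(y)/D+O(e(y)+\delta^2),\qquad b(y)=\beta(y)+O(e(y)+\delta^2),\tag{9}$$

where $\beta(y)=\int_{B(y,1)}(w-y)\,d\sigma(w)$. We have $m=\int\mathbf 1_{B(w,1)}\,d\sigma(w)$ and $Kg=\int\mathbf 1_{B(w,1)}g(w)\,d\nu(w)$. Hence $m$, $Km$, and the coordinates of $\beta$, $K\beta$ and $(\cdot-x)Km$ are all mixtures of weight $O(\delta)$.

*Scores.* Let $y\in N(x)\cup\{x\}$ and $z\in N(y)$. The distance $|z-y|$ can exceed $r(z)$ only if $z\in H_y$, and then by $O(\delta)$. Thus $A(y)=Pr(y)+O(\delta^2)$, and (7)–(9) give (b). Substituting (b) into $LOF=A\cdot P(1/A)$ and applying (7) to $Km$ gives (c).

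*Averaged drift.* Two applications of (7), with (8) and (9), give $P^2b(x)=K^2\beta(x)+O(\delta^2)$. Convolutions commute, so

$$K^2\beta(x)=\int_{B(x,1)}(y-x)\,Km(y)\,d\nu(y).$$

By (7) and (b), the right side equals $\frac Dk\sum_{y\in N(x)}(y-x)(1-A(y))+O(\delta^2)$. Subtracting $D(1-A(x))b(x)=O(\delta^2)$ proves (d). □

*Proof of Theorem 3.* Note that $\eta\le\varepsilon^2$.

*Scores for a smooth density.* Suppose that $\mu_X$ agrees on test sets, within $2\eta$, with a smooth density $e^u\ge1$. Fix a record $x$, and let $u_j$ be the largest norm of the $j$-th derivative of $u$ on $B(x,4)$. Assume that $u_1$ and $u_2$ are below a small constant.

Dilate the data about $x$ by $\lambda=e^{u(x)/D}\ge1$, which preserves scores. The density becomes $e^{\tilde u}$, where $\tilde u(x+y)=u(x+y/\lambda)-u(x)$. Lemma 3 applies with $d\sigma=\tilde u\,d\nu$ on $B(x,4)$ and

$$\delta=C\big((|\nabla u(x)|+u_2)/\lambda+\sqrt\eta\big).$$

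Part (b) gives $lrd(x)=\lambda(1+O(\delta))$ in the original scale. In part (c), Taylor's formula gives $(K^3-K^2)\tilde u(x)=\kappa\lambda^{-2}\Delta u(x)+O(\lambda^{-3}u_3)$. So, with $C_3=C_3(D)$,

$$LOF(x)\le1+\lambda^{-2}\Big[\frac\kappa D\Delta u(x)+C_3\big(|\nabla u(x)|^2+u_2^2+u_3\big)\Big]+C_3\eta.\tag{10}$$

*The profile.* Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $V=\langle x\rangle^{2-D}-\frac12\langle x\rangle^{3/2-D}>0$. We have

$$\Delta\langle x\rangle^{-p}=p(p+2-D)\langle x\rangle^{-p-2}-p(p+2)\langle x\rangle^{-p-4}.$$

Since $(D-\frac32)(D+\frac12)\le2D(D-2)$ for $D\ge3$, it follows that $\Delta V\le-\frac14\langle x\rangle^{-D-1/2}$.

Let $\chi$ be smooth with values in $[0,1]$, equal to 1 on $B(0,1)$ and to 0 outside $B(0,2)$. For $8\le\ell\le L$ put

$$v(x)=V(x/\ell)\chi(x/L),\qquad u=\theta\log(1+tv),\qquad\theta=\min\big(1,\kappa/(DC_3)\big).$$

The attack adds the density $e^u-1$ as $t$ increases from 0 to the constant $t_1$ defined by $(1+t_1/2)^\theta=(2R)^D$.

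*Silence.* Since $\Delta u=\theta t\Delta v/(1+tv)-|\nabla u|^2/\theta$, the bracket in (10) is at most

$$\frac{\kappa\theta}D\cdot\frac{t\Delta v}{1+tv}+C_3(u_2^2+u_3).\tag{11}$$

Put $s=(\ell^2+|x|^2)^{1/2}$ and $\omega=(\ell/s)^{D-2}$. Differentiation gives $u_j\le Ct\omega s^{-j}$ for $j=1,2,3$, with $C$ independent of $\ell$ and $L$. In particular, (10) applies once $\ell$ is large.

For $|x|\le L$ we have $\Delta v\le-\ell\omega s^{-3}/4$, so (11) is at most $t\omega s^{-3}(C-c\ell)$. Fix a constant $\ell$ large enough to make this nonpositive. For $|x|>L$, (11) is $O(\omega s^{-2})=O(L^{-D})$, which is at most $\varepsilon/2$ when $L$ is a suitable constant times $\varepsilon^{-1/D}$. As $C_3\eta\le\varepsilon/2$, no score exceeds $1+\varepsilon$.

*Length and contrast.* The added mass is at most $t_1\int v\,d\nu=O(L^2)=O(\varepsilon^{-2/D})$. This is below $k^{1/4}$ because $k\ge\varepsilon^{-6}$, so Lemma 1 applies. At the end, any record in $B(0,1)$ has $lrd=2R(1+O(1/\ell+\varepsilon))$. This is at least $R$ if $\ell$ was chosen large and $\varepsilon_0$ small. □

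### B. Optimality of the attacks

We now show that the three constructions are optimal up to constant factors. In this subsection $X=S\cup T$ is the final data set of an arbitrary attack with contrast $R\ge2$. By (2), some record has $k$-distance at most $1/R$, and we take it as the origin. Then

$$r(z)\le|z|+1/R\quad(z\in X),\qquad\mu_T(B(0,1))\ge1-2^{-D}-\eta\ge1/4.\tag{12}$$

*Theorem 4.* If $\tau\ge\tau_0>1$ and $R\ge2$, then $n_{per}(\tau,R)=\Omega(k(1+\log\min(R,k)/\log\tau))$.

*Proof.* Put $\xi=1/(33\tau)$, and take any $s$ with

$$\max\big(1/(\xi R),\,4\eta^{1/D}\big)\le s\le1/40.$$

By homogeneity there is a normal record $y$ with $s\le|y|\le2s$. By (12), its neighbors lie in $B(0,5s)$.

Suppose that at least half of them lie in $B(0,\xi s)$. Then $A(y)\ge s/4$, while each of these neighbors has $A\le4\xi s$ by (1) and (12). This gives $LOF(y)\ge1/(32\xi)>\tau$, a contradiction.

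Hence the annulus $\xi s<|z|\le5s$ holds at least $k/2$ records. At most $k((5s)^D+\eta)\le k/4$ of them are normal, so at least $k/4$ belong to $T$. The annuli for $s=(165\tau)^{-j}/40$, $j=0,1,\dots$, are disjoint, and at least

$$\frac{\log\min(R,k^{\gamma/D})}{\log(165\tau)}-2$$

of these values of $s$ are admissible. Together with $|T|\ge k/4$, this proves the theorem. □

*Theorem 5.* Let $D\ge3$. There is a constant $\varepsilon_0>0$ such that $n_{per}(1+\varepsilon,R)=\Omega(k\varepsilon^{-2/D})$ for all $R\ge2$ and $k^{-\gamma/2}\le\varepsilon\le\varepsilon_0$.

To prove Theorem 5, we show that the disturbance $\varphi=1-A$ cannot decay faster than $|x|^{2-D}$ out to a radius of order $\varepsilon^{-1/D}$. We compare it with a Green function plus a quadratic, a device familiar from obstacle problems and the divisible sandpile [10].

The difficulty is that the neighbor relation is not symmetric. The attacker can create a drift $b$, and for $D=3$ the direct bound on that drift is too weak for the comparison. We therefore smooth the comparison function by two steps of $P$, in the spirit of perturbed test functions [11], and use Lemma 3(d).

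Assume from now on that all scores are at most $1+\varepsilon$, and recall that $1/k\le\eta\le\varepsilon^2$. Homogeneity gives $r\le1+\eta$ for every record, so $\varphi\ge-\eta$.

*Lemma 4.* For every record $x$:

(a) $P\varphi(x)\le\varphi(x)+2\varepsilon$;

(b) $\varphi(x)\le\mu_T(B(x,3))+\eta$;

(c) $\min(1,\mu_T(B(x,\Lambda)))\le C_\Lambda(\varphi(x)+\varepsilon)$ for each $\Lambda\ge1$, where $C_\Lambda$ depends only on $\Lambda$ and $D$.

*Proof.* (a) By Jensen's inequality, $A/PA\le LOF\le1+\varepsilon$. So $A-PA\le\varepsilon PA\le2\varepsilon$.

(b) For $y\in N(x)$, the ball $B(y,r(y))$ lies in $B(x,3)$. Therefore $1\le r(y)^D+\eta+\mu_T(B(x,3))$. Now use $r\ge\min(1,r^D)$ and (2).

(c) We use a Harnack chain. Put $\varphi^*=\varphi+\varepsilon\ge\varepsilon/2$, so that $P\varphi^*\le5\varphi^*$ by (a). Call a record $y$ *light* if $\varphi^*(y)\le1/5$. By (1), a light record has $r(y)>0.4$.

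If $y$ is light and $z$ is a point with $|z-y|\le0.3$, then $B(z,0.05)$ contains at least $ck$ neighbors of $y$. One of them has $\varphi^*\le C\varphi^*(y)$.

We may assume that $\varphi^*(x)$ is below a small constant depending on $\Lambda$, since otherwise (c) is trivial. Take any $z\in B(x,\Lambda)$, and repeat the preceding step along points spaced at most $1/4$ apart on the segment from $x$ to $z$. All records obtained are light. The last one, $y$, lies in $B(z,0.05)$ and has $\varphi^*(y)\le C_\Lambda'\varphi^*(x)$.

Let $p=\mu_T(B(z,0.05))$, and consider a record $w\in B(y,0.1)$. If $r(w)>0.2$, the open ball of radius $r(w)$ about $w$ contains $B(z,0.05)$. It holds at most $k$ records, so $r(w)^D\le1+\eta-p$. Whether or not $r(w)>0.2$, we obtain

$$\max(|y-w|,r(w))\le1+\eta-c\min(1,p).$$

Such records $w$ form a constant fraction of $N(y)$, and every other term in $A(y)$ is at most $1+\eta$. Hence $\min(1,p)\le C\varphi^*(y)$. Covering $B(x,\Lambda)$ by balls of radius $0.05$ completes the proof. □

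*Proof of Theorem 5.* Let $s_0\ge10$ be a large constant depending only on $D$, to be chosen below. By (12) and Lemma 4(c), there is a constant $0<a\le1$ such that, for small $\varepsilon$, all records with $|x|\le s_0+2$ have $\varphi(x)\ge2a$. Put

$$L=(a/\varepsilon)^{1/D},\qquad\psi(x)=a\big(|x|^{2-D}+|x|^{3/2-D}\big)+8\varepsilon\big(|x|^2-2L^2\big).$$

We claim that, for small $\varepsilon$,

$$\varphi(x)\ge P^2\psi(x)\quad\text{for all records with }s_0\le|x|\le L.\tag{13}$$

*The boundary.* Each step has length at most $1+\eta$. For $s_0\le|x|\le s_0+2$ we thus have $P^2\psi\le2a\le\varphi$. For $L-2\le|x|\le L$ we have $P^2\psi=(-7+o(1))\varepsilon L^2$ as $L\to\infty$, which is less than $-\eta\le\varphi$.

If (13) fails, $\varphi-P^2\psi$ therefore has a negative minimum over the annulus at a record $x$ with $s_0+2<s=|x|<L-2$. All neighbors of $x$ lie in the annulus, so

$$\varphi(y)-\varphi(x)\ge P^2\psi(y)-P^2\psi(x)\qquad(y\in N(x)).\tag{14}$$

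Averaging (14) and using Lemma 4(a) gives

$$P^2(P\psi-\psi)(x)\le2\varepsilon.\tag{15}$$

The constants in the next two steps do not depend on $s_0$ or $a$.

*The drift at the minimum.* Since $\varepsilon\le as^{-D}$, on $B(x,4)$ we have

$$\psi\le C/s,\qquad|\nabla^j\psi|\le Cas^{2-D-j}\quad(j=1,2,3).$$

Thus $\varphi(x)<P^2\psi(x)\le C/s$. For large $s_0$, Lemma 4(c) gives $\mu_T(B(x,4))\le C/s$. So Lemma 3 applies, with $\sigma$ the restriction of $\mu_T$ to $B(x,4)$ and $\delta=C/s$.

By (14), each difference $\varphi(y)-\varphi(x)$ is at least $-Cs^{1-D}\ge-Cs^{-2}$. By Lemma 4(a), the mean of these differences is at most $2\varepsilon\le2s^{-2}$. Their mean absolute value is therefore $O(s^{-2})$, and Lemma 3(d) yields

$$|P^2b(x)|=O(s^{-2}).\tag{16}$$

*The contradiction.* For $y$ two steps from $x$, Taylor's formula and Lemma 3(a) give

$$P\psi(y)-\psi(y)=b(y)\cdot\nabla\psi(x)+\kappa\Delta\psi(x)+O(as^{-D-1}).$$

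The error includes the third-order remainder, the change of $\nabla\psi$ and $\nabla^2\psi$ between $x$ and $y$, and the $O(\delta)$ error in the second moments. Average over $y$, and use (16) together with $\Delta\psi(x)\ge\frac a2s^{-D-1/2}+16D\varepsilon$. This gives

$$P^2(P\psi-\psi)(x)\ge\frac{8D}{D+2}\,\varepsilon+as^{-D-1/2}\Big(\frac\kappa2-Cs^{-1/2}\Big).$$

For large $s_0$ the right side exceeds $2\varepsilon$, contradicting (15). This proves (13).

*Counting records.* For $0<|y|\le L/17$ we have $\psi(y)\ge17\varepsilon L^2-16\varepsilon L^2=\varepsilon L^2$. By (13) and Lemma 4(b), every record with $s_0\le|x|\le L/20$ therefore has $\mu_T(B(x,3))\ge\varepsilon L^2/2$. Every unit ball contains a record, so we can choose $\Omega(L^D)$ such records at mutual distances greater than 6. Summing over them,

$$|T|=\Omega(k\varepsilon L^{D+2})=\Omega(k\varepsilon^{-2/D}).\qquad\square$$

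The following corollaries collect the matching bounds.

*Corollary 1.* Let $\tau\ge\tau_0>1$ and $R\ge2$. If $R\le k$ or $\tau_0>3^{1/D}$, then $n_{per}(\tau,R)$ and $n_{inc}(\tau,R)$ are both

$$\Theta\Big(k\Big(1+\frac{\log\min(R,k)}{\log\tau}\Big)\Big).$$

*Proof.* Theorem 4 gives the lower bound, and Theorem 1 gives the upper bound for $R\le k$. For $R>k$, apply Theorem 2 and insert into $Z$ a set of $k+1$ records of diameter at most $1/R$. □

*Corollary 2.* Let $D\ge3$, fix $R\ge2$, and let $k^{-\gamma/2}\le\varepsilon\le\varepsilon_0$. Then $n_{per}(1+\varepsilon,R)$ and $n_{inc}(1+\varepsilon,R)$ are both $\Theta(k\varepsilon^{-2/D})$.

*Proof.* Combine Theorems 3 and 5. □

## IV. RELATION TO EXPERIMENTAL RESULTS

No new experiments are reported here. In the masquerading experiment of [1], with $D=2$ and $k=10$, a Gaussian sample is followed by a second sample with the same mean and one hundredth of the standard deviation. After 100 of the new records, the largest score exceeds 10.

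The proof of Theorem 4 uses the same mechanism: an old record raises an alarm when too few records lie at the scales between it and the cluster. Theorems 1 and 2 show how an attacker can fill those scales. Our constants are not optimized, and the theorems require large $k$ and homogeneous data, so they make no numerical prediction for that experiment.

## V. CONCLUSIONS AND FUTURE WORK

The cost of masquerading against incremental LOF has been determined in three regimes, for insertions into homogeneous data with large $k$. At any fixed threshold above 1, it is logarithmic in the contrast up to contrast $k$. At a fixed threshold above $3^{1/D}$, every larger contrast costs $\Theta(k\log k)$. In dimension at least three and at fixed contrast, it grows as $k\varepsilon^{-2/D}$ when the threshold $1+\varepsilon$ approaches 1. In each case, periodic and incremental inspection impose the same cost up to a constant factor.

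Two cases remain open. We do not know whether a blind spot can be opened at every threshold above 1. We also do not know the dependence on $\varepsilon$ for $D\le2$, where there is no decaying Green function. Other natural extensions are small $k$, normal data with boundaries or varying density, and sliding windows, in which decoys expire and have to be replaced.
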